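# The minimax tracking error of stochastic convex optimization under gradual distribution shift

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner receives one stochastic gradient every $h$ units of time from a smoothly drifting distribution and must keep its excess risk small at all times. Predictor-corrector methods are built to anticipate such drift, but their guarantees rest on strong convexity or on a smooth path of minimizers. We determine what anticipation can achieve for general Lipschitz convex risks. If the gradient is $\beta$-Hölder in time, the dimension-free minimax tracking error is $h^{r}$ up to logarithmic factors, where $r=\beta/(2\beta+1)$ for $\beta\le1$, $r=2\beta/(5\beta+1)$ for $1\le\beta\le2$, and $r=4/11$ for every $\beta\ge2$. A new predictor-corrector algorithm attains the rates beyond the $h^{1/3}$ of stochastic gradient descent. It uses no Hessians, and it applies when the risk is nonsmooth and the minimizer jumps. The matching lower bound shows that smoothness beyond second order gives no polynomial improvement to any algorithm, even for quadratic risks and infinitely differentiable drift. We also find the minimax rate of the time-averaged error, which saturates at $h^{2/5}$, and show that both barriers disappear if past samples can be reused without limit.

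## 1 Introduction

Stochastic convex optimization is well understood for a fixed distribution: with $N$ stochastic gradients of a Lipschitz convex risk, the best possible excess risk is of order $N^{-1/2}$ (Nemirovski & Yudin, 1983; Agarwal et al., 2012). Now let the distribution move, with one gradient arriving every $h$ units of time. If only the speed of the drift is bounded, restarted stochastic gradient descent (SGD) has excess risk of order $h^{1/3}$, and this is optimal (Besbes et al., 2015).

Maity et al. (2023) argued that many shifts are smooth and should be anticipated. They brought the predictor-corrector (PC) methods of deterministic optimization (Simonetto et al., 2016) to the stochastic setting, and noted that their scheme may be suboptimal under higher orders of smoothness. Their method needs an invertible Hessian and a smooth path of minimizers. Later stochastic work likewise extrapolates the minimizer (Kamijima et al., 2025) or assumes strong convexity (Tyurin et al., 2026). Higher-order dynamic regret bounds need a smooth comparator sequence (Baby & Wang, 2023; Wang et al., 2026). Without strong convexity, Kamijima et al. (2026) give per-round guarantees for exact gradients and drift of bounded speed, and leave finer drift assumptions open. For bandits with finitely many arms, smooth drift yields the usual nonparametric exponent $\beta/(2\beta+1)$ (Jia et al., 2023; Suk, 2024).

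This paper settles two questions for general convex risks: whether anticipation helps, and how much smoothness it can use. In this class a smooth shift can move the minimizer discontinuously, so there is no path to extrapolate. To our knowledge, no tracking rate better than $h^{1/3}$ was known under any amount of smoothness in time. We prove that the minimax exponents of $h$ are as follows.

| | $\beta\le1$ | $1\le\beta\le2$ | $\beta\ge2$ |
|---|---|---|---|
| Error at every time | $\frac{\beta}{2\beta+1}$ | $\frac{2\beta}{5\beta+1}$ | $\frac4{11}$ |
| Error averaged over time | $\frac{\beta}{2\beta+1}$ | $\frac{\beta}{2\beta+1}$ | $\frac25$ |

The first column is essentially known. The rest of the first row is our main result.

The upper bound rests on the observation that, over a short period, a smoothly drifting convex risk changes only by an affine function and a small relative error. The affine part can be estimated by querying old iterates again. The proof uses an inequality in the style of Glaeser (1963), and averaged linear minorants as in Nemirovski et al. (2010). Correcting a similar objective by a linear term is familiar from distributed optimization (Shamir et al., 2014) and relative smoothness (Lu et al., 2018). The square-root count of grid points comes from work on approximating convex functions and solution paths (Rote, 1992; Giesen et al., 2012).

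The lower bound for $\beta>2$ combines pointer chasing (Nisan & Wigderson, 1993) with a progress argument like that of Arjevani et al. (2023). Its new ingredient is a random convex quadratic whose future cannot be read from its present value and velocity.

Section 2 sets up the problem and gives the algorithm. Section 3 states the guarantees, Section 4 gives two applications, and Section 5 concludes. All proofs are in Appendix A.

## 2 Framework and Algorithm

Let $\Theta\subset\mathbb R^d$ be a known compact convex set, with projection $\Pi$ and a fixed point $\theta_0\in\Theta$. At time $t\in\mathbb R$ the data distribution is $P_t$ and the risk is $\mathcal R(\cdot,t)$. A stochastic gradient is a measurable function $G(\theta,Z)$ whose mean
$$g(\theta,t)=\mathbb E_{Z\sim P_t}\,G(\theta,Z)$$
is a subgradient of $\mathcal R(\cdot,t)$ at $\theta$. For example, $\mathcal R$ may be an expected hinge loss and $G$ a subgradient of that loss.

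At step $k$, a possibly randomized algorithm uses its past observations to choose an estimate $\hat\theta_k\in\Theta$ and a query $x_k\in\Theta$. It then observes $G(x_k,Z_k)$, where the $Z_k\sim P_{kh}$ are independent. Minimizers need not be unique or stable, so we measure error by the excess risk
$$\mathcal E(\theta,t)=\mathcal R(\theta,t)-\min_\Theta\mathcal R(\cdot,t).$$

**Definition 2.1 (Tracking errors).** The asymptotic tracking error and the average tracking error are
$$\mathrm{ATE}=\limsup_{k\to\infty}\mathbb E\,\mathcal E(\hat\theta_k,kh),\qquad \mathrm{AVG}=\limsup_{n\to\infty}\frac1n\sum_{k<n}\mathbb E\,\mathcal E(\hat\theta_k,kh).$$

The baseline is SGD, $\hat\theta_{k+1}=\Pi\{\hat\theta_k-\eta G(\hat\theta_k,Z_k)\}$. Smoothness does not take its ATE below $h^{1/3}$.

**Proposition 2.2 (Lower bound for SGD).** For all $\beta>0$, $\eta>0$ and small $h$, there is a one-dimensional problem satisfying Assumptions 3.1 and 3.2 on which SGD has $\mathrm{ATE}\ge ch^{1/3}$.

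To improve on this, suppose that at time $t$ we want to minimize the future risk $\mathcal R(\cdot,s)$. Its gradient is about $g(\theta,t)+(s-t)\partial_tg(\theta,t)$. Estimating $\partial_tg$ at every new iterate is too expensive, because a finite difference over a short lag amplifies the noise. We instead use a single vector $\hat v$, an estimate of the average of $\partial_tg$ over the iterates of the previous run of SGD.

For $1<\beta\le2$ set
$$J=\lceil\log_2(1/h)\rceil,\qquad \varepsilon=(10^6hJ^7)^{\frac{2\beta}{5\beta+1}},\qquad \tau=\varepsilon^{1/\beta},$$
$$K=\big\lceil2\sqrt{\tau/\varepsilon}\,\big\rceil,\qquad P=(J+1)(3J+2),\qquad N=\Big\lfloor\frac{\tau}{2PKh}\Big\rfloor,\qquad \eta=\frac1{4\sqrt N}.$$

Cut time into windows $[T,T+\tau)$. The first $PKN$ steps of a window form $P$ *passes*, each of duration $w=KNh$. A pass consists of $K$ *blocks* of $N$ consecutive steps. Up to $K$ tasks run side by side, each keeping the same block position in successive passes. Unused steps query $\theta_0$.

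The *drift estimate* for a list $x_1,\dots,x_N$ takes two passes. Query the list once in each pass, let $\bar G^{(1)}$ and $\bar G^{(2)}$ be the average responses, and put $\hat v=(\bar G^{(2)}-\bar G^{(1)})/w$.

**Algorithm 1: PC forecast for a target time $s$** ($3J$ passes)

1. Set $x_1=\dots=x_N=\theta_0$.
2. Repeat $J$ times:
   - *Predict.* Compute the drift estimate $\hat v$ for the list $(x_n)$.
   - *Correct.* Set $y_1=\theta_0$. For $n=1,\dots,N$, query $y_n$ at the current time $t_n$, receive $G_n$, and set
   $$y_{n+1}=\Pi\big[y_n-\eta\{G_n+(s-t_n)\hat v\}\big].$$
   - Replace $(x_1,\dots,x_N)$ by $(y_1,\dots,y_N)$.
3. Return $\theta_s=N^{-1}\sum_nx_n$.

A forecast may stop being useful very quickly, since the minimizer can jump. We therefore choose the target times adaptively.

**Algorithm 2: PC tracking during the window $[T,T+\tau)$** ($P$ passes)

1. Start with the single active interval $[T+\tau,T+2\tau]$.
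2. For levels $j=0,\dots,J$:
   - Run Algorithm 1 for every endpoint of an active interval that has no forecast yet.
   - For each active $[a,b]$, compute the drift estimate $\hat v$ for the list $x_n=\theta_b+\frac nN(\theta_a-\theta_b)$. Put $\hat\Delta=(b-a)\langle\hat v,\theta_a-\theta_b\rangle$.
   - If $\hat\Delta>1150\varepsilon$, replace $[a,b]$ by its two halves. Otherwise retire it.
3. During the next window, use the estimate $\theta_a$ on each retired interval $[a,b]$.

If more than $K$ simultaneous tasks arise, or an active interval remains at the end, use $\theta_0$ throughout the next window.

The choice of $\varepsilon$ has a simple explanation. Linear extrapolation is accurate to $\varepsilon$ over a period $\tau=\varepsilon^{1/\beta}$. This period needs about $\sqrt{\tau/\varepsilon}$ forecasts, each costing about $\varepsilon^{-2}$ queries. Equating the total with the $\tau/h$ available queries gives $\varepsilon\approx h^{2\beta/(5\beta+1)}$.

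## 3 Theoretical properties of the stochastic PC algorithm

We make two assumptions. The bounds in them are normalized to one, and other bounds are handled by rescaling.

**Assumption 3.1.** The set $\Theta$ has diameter at most $1$, and $\|G\|\le1$. For all $x,y\in\Theta$ and all $t$,
$$B_t(y,x):=\mathcal R(y,t)-\mathcal R(x,t)-\langle g(x,t),y-x\rangle\ge0.$$

**Assumption 3.2.** Let $m=\lceil\beta\rceil-1$. For every $\theta$, the map $t\mapsto g(\theta,t)$ has $m$ derivatives, each of norm at most $1$, and
$$\|\partial_t^mg(\theta,t)-\partial_t^mg(\theta,s)\|\le|t-s|^{\beta-m}.$$

Throughout, $c$ and $C$ are positive constants depending only on $\beta$, and $h$ is smaller than such a constant.

**Theorem 3.3 (Stochastic predictor-corrector method).** Under Assumptions 3.1 and 3.2 with $1<\beta\le2$, Algorithm 2 satisfies, in every dimension,
$$\mathrm{ATE}\le C\{h\log^7(1/h)\}^{\frac{2\beta}{5\beta+1}}.$$

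Let $\mathrm{ATE}^\star_\beta(h)=\sup_{d,\Theta}\inf_{\text{algorithms}}\sup_{\text{problems}}\mathrm{ATE}$, where the problems satisfy both assumptions. Define $\mathrm{AVG}^\star_\beta(h)$ in the same way.

**Theorem 3.4 (Minimax tracking error).** Let
$$r(\beta)=\min\Big\{\frac{\beta}{2\beta+1},\ \frac{2\beta}{5\beta+1},\ \frac4{11}\Big\}.$$
For every $\beta>0$,
$$c\,h^{r(\beta)}\log^{-6}(1/h)\ \le\ \mathrm{ATE}^\star_\beta(h)\ \le\ C\,h^{r(\beta)}\log^3(1/h).$$
The lower bound needs no logarithm when $\beta\le2$. The hard risks are convex quadratics in $\theta$ and infinitely differentiable in $t$, on a polytope of dimension polynomial in $1/h$.

Thus Algorithm 2, tuned for $\beta=2$, is optimal up to logarithms for all $\beta\ge2$ at once. For the time average, the saturation level is different and SGD already attains it.

**Theorem 3.5 (Minimax average error).** Let $\bar\beta=\min(\beta,2)$. Then $\mathrm{AVG}^\star_\beta(h)\asymp h^{\bar\beta/(2\bar\beta+1)}$, and SGD with $\eta=h^{\bar\beta/(2\bar\beta+1)}$ attains this rate.

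Neither saturation is caused by a lack of information in the samples.

**Proposition 3.6 (Stored samples).** Suppose an algorithm may store every $Z_k$ and evaluate $G(\cdot,Z_k)$ as often as it likes. Then $\mathrm{ATE}\le Ch^{\beta/(2\beta+1)}$ is attainable for every $\beta>0$.

For every $\beta>1$, reusing samples therefore improves the ATE by a power of $h$. Foster et al. (2019) separate these two kinds of access for a different, time-invariant task.

**Remark 3.7 (Why higher-order extrapolation fails).** To extrapolate the gradient at a point, the learner must watch that point for a while. The point worth watching may depend on the outcome of the previous extrapolation, so the waiting times add up. Appendix A.4 builds a chain of such dependencies that is long enough to exhaust any head start.

## 4 Applications

### 4.1 Least squares with constraints and singular design

Let $Y=\langle X,\vartheta_t\rangle+\zeta$, with $X$, $\vartheta_t$ and $\zeta$ bounded and $\mathbb E[\zeta\mid X]=0$. For the squared loss, $g(\theta,t)=\Sigma_t(\theta-\vartheta_t)$, where $\Sigma_t=\mathbb E_{P_t}XX^\top$. If $\Sigma_t$ and $\vartheta_t$ have two bounded derivatives, both assumptions hold with $\beta=2$ after rescaling. Algorithm 2 then tracks the best predictor in $\Theta$ with excess risk $\tilde O(h^{4/11})$.

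The matrix $\Sigma_t$ may be unknown and singular. The set $\Theta$ may be an $\ell_1$ ball, in which case the solution path has kinks.

### 4.2 Strategic classification

Maity et al. (2023) model a strategic population by a density $p_t$ that moves with the agents' responses. Suppose the features are bounded and $t\mapsto p_t$ has two bounded derivatives in $L^1$. Since $g(\theta,t)=\int G(\theta,z)p_t(z)\,dz$, both assumptions hold with $\beta=2$, after rescaling, for any Lipschitz convex loss, including the hinge loss. No model of the agents is required.

Theorem 3.3 also allows the drift to react to the learner. Its proof needs only that each response has conditional mean $g(x_k,kh)$ given the past, and that every realized path of risks satisfies the assumptions.

## 5 Conclusion

For convex risks, anticipating a smooth shift lowers the tracking error from $h^{1/3}$ to $h^{4/11}$, up to logarithms. No algorithm with one stochastic gradient per step can improve this exponent.

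Some questions remain. The logarithmic gap is open, and our algorithm is tuned with knowledge of $\min(\beta,2)$. It also queries points other than its current estimate. Our lower bounds use a growing dimension and a general bounded unbiased oracle. They leave room for faster rates in fixed dimension, or when every $G(\cdot,Z)$ is the gradient of a convex loss.

## A Supplementary results and proofs

### A.1 Preliminaries

Assumption 3.1 makes each risk convex and $1$-Lipschitz, so $0\le\mathcal E\le1$ and $0\le B_t\le2$. Moreover,
$$\rho_{x,y}(t):=\mathcal R(x,t)-\mathcal R(y,t)=\int_0^1\langle g(y+u(x-y),t),x-y\rangle\,du, \tag{1}$$
and the integrand is nondecreasing in $u$ with values in $[-1,1]$. For $\beta\le1$, this gives $|\rho_{x,y}(t)-\rho_{x,y}(s)|\le|t-s|^\beta$. For $1<\beta\le2$, it gives
$$|\rho_{x,y}'|\le1,\qquad|\rho'_{x,y}(t)-\rho'_{x,y}(s)|\le|t-s|^{\beta-1}. \tag{2}$$

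We use two standard results. First, if $y_1\in\Theta$ and $y_{n+1}=\Pi(y_n-\eta d_n)$ for arbitrary vectors $d_n$, then (Zinkevich, 2003)
$$\sum_{n=1}^N\langle d_n,y_n-y\rangle\le\frac1{2\eta}+\frac\eta2\sum_{n=1}^N\|d_n\|^2\qquad\text{for all }y\in\Theta. \tag{3}$$
Second, martingale differences $\xi_n$ in a Hilbert space with $\|\xi_n\|\le2$ satisfy (Pinelis, 1994, Theorem 3.5)
$$\Pr\Big\{\Big\|\frac1N\sum_{n=1}^N\xi_n\Big\|>\nu\Big\}\le2e^{-N\nu^2/8}. \tag{4}$$

### A.2 Proof of Theorem 3.3

For small $h$ we have $2^{-J}\le h<\varepsilon\le1/20$ and $\varepsilon\le\tau\le1$. Also $P\le10J^2$, $K\le3\sqrt{\tau/\varepsilon}$ and $\sqrt{\tau\varepsilon}=10^6hJ^7\varepsilon^{-2}$. Hence
$$N\ge\frac{\tau}{4PKh}\ge\frac{10^6J^5}{120\,\varepsilon^2},\qquad w\ge\frac\tau{4P},\qquad\frac4{\sqrt N}\le\varepsilon.$$

Fix a window $[T,T+\tau)$. Put $\xi_k=G(x_k,Z_k)-g(x_k,kh)$ and $\nu=\varepsilon/P$. Let $\Omega$ be the event that, in each of the $PK$ blocks, the averages of $\xi_k$ and of $\langle\xi_k,x_k-\theta_0\rangle$ both have norm at most $\nu$. By (4),
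$$\Pr(\Omega^c)\le4PKe^{-10J}\le\varepsilon.$$
The rest of the argument is deterministic and takes place on $\Omega$. For a list $(x_n)$, write
$$\mu(t)=\frac1N\sum_ng(x_n,t),\qquad D_t(y)=\frac1N\sum_nB_t(y,x_n).$$

**Lemma A.1 (Drift estimate).** For all $s,t\in[T,T+2\tau]$, the drift estimate for $(x_n)$ satisfies $\|\mu(s)-\mu(t)-(s-t)\hat v\|\le20\varepsilon$.

*Proof.* Let $t_n$ be the first of the two times at which $x_n$ is queried. Up to an error of norm $2\nu/w$, the vector $\hat v$ is the mean over $n$ of the average of $\partial_tg(x_n,\cdot)$ on $[t_n,t_n+w]$. The quotient $\{\mu(s)-\mu(t)\}/(s-t)$ has the same form, with averages taken between $t$ and $s$. All these intervals lie in $[T,T+2\tau]$. So the error is at most
$$2\tau\{(2\tau)^{\beta-1}+2\nu/w\}\le4\varepsilon+16\varepsilon.\qquad\square$$

**Lemma A.2 (Bregman divergences drift multiplicatively).** If $|t-s|\le2\tau$, then
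$$|B_t(y,x)-B_s(y,x)|\le\tfrac15B_s(y,x)+48\varepsilon.$$
The same bound holds for $D_t(y)$.

*Proof.* Let $\phi(t)=B_t(y,x)$. By (2) and Assumption 3.2,
$$|\phi(t)-\phi(s)-(t-s)\phi'(s)|\le2|t-s|^\beta\qquad\text{for all }t.$$
Since $\phi(s\pm10\tau)\ge0$, we get $10\tau|\phi'(s)|\le\phi(s)+200\varepsilon$. For $|t-s|\le2\tau$ this yields $|\phi(t)-\phi(s)|\le\phi(s)/5+40\varepsilon+8\varepsilon$. Averaging gives the claim for $D_t$. $\square$

**Lemma A.3 (Forecast accuracy).** For $s\in[T+\tau,T+2\tau]$, Algorithm 1 returns a point with $\mathcal E(\theta_s,s)\le560\varepsilon$.

*Proof.* Write $E=\mathcal E(\cdot,s)$. Call a list *$\Gamma$-good* if $D_s(y)\le2E(y)+\Gamma$ for all $y\in\Theta$. The initial list is $2$-good. Consider one repetition that starts from a $\Gamma$-good list.

By Lemma A.1, the directions $G_n+(s-t_n)\hat v$ have norm at most $3+20\varepsilon\le4$. The right side of (3) is then at most $4\sqrt N\le N\varepsilon$. Divide (3) by $N$. Replacing $(s-t_n)\hat v$ by $\mu(s)-\mu(t_n)$ costs $20\varepsilon$, and removing the noise costs $2\nu\le\varepsilon$. Thus, for every $y\in\Theta$,
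$$\frac1N\sum_n\langle g(y_n,t_n)-\mu(t_n)+\mu(s),\,y_n-y\rangle\le22\varepsilon. \tag{5}$$
The definitions give the identities
$$\langle g(y_n,t)-\mu(t),y_n-y\rangle=B_t(y,y_n)+D_t(y_n)-D_t(y),$$
$$\langle\mu(s),y_n-y\rangle=E(y_n)-E(y)-D_s(y_n)+D_s(y).$$
So the $n$th term in (5) equals
$$B_{t_n}(y,y_n)+E(y_n)-E(y)+(D_{t_n}-D_s)(y_n)-(D_{t_n}-D_s)(y).$$
Apply Lemma A.2 three times, and use $\Gamma$-goodness at $y_n$ and at $y$. The term is at least
$$\tfrac45B_s(y,y_n)+\tfrac35E(y_n)-\tfrac75E(y)-\tfrac25\Gamma-144\varepsilon.$$
Substituting into (5) and multiplying by $5/4$ gives
$$\frac1N\sum_nB_s(y,y_n)+\frac3{4N}\sum_nE(y_n)\le\frac74E(y)+\Gamma',\qquad\Gamma'=\frac\Gamma2+208\varepsilon. \tag{6}$$
Hence the new list is $\Gamma'$-good.

In the last repetition, $\Gamma'\le2^{1-J}+416\varepsilon\le418\varepsilon$. Take $y$ in (6) to be a minimizer at time $s$. By convexity, $E(\theta_s)\le\frac43\Gamma'\le560\varepsilon$. $\square$

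*Proof of Theorem 3.3.* For forecast times $a<b$, let $\Delta(a,b)=\rho_{\theta_a,\theta_b}(b)-\rho_{\theta_a,\theta_b}(a)$. By Lemma A.3,
$$\Delta(a,b)=\mathcal E(\theta_a,b)-\mathcal E(\theta_b,b)+\mathcal E(\theta_b,a)-\mathcal E(\theta_a,a)\ge\mathcal E(\theta_a,b)-1120\varepsilon. \tag{7}$$
Put $\sigma_a=\rho'_{\theta_a,\theta_0}(T+\tau)\in[-1,1]$. By (2),
$$|\Delta(a,b)-(b-a)(\sigma_a-\sigma_b)|\le\varepsilon. \tag{8}$$
For the list used to test $[a,b]$, the number $\langle\mu(t),\theta_a-\theta_b\rangle$ is a Riemann sum for (1). Its error is at most $2/N$ because the integrand is monotone. With Lemma A.1, this gives $|\hat\Delta-\Delta(a,b)|\le21\varepsilon$.

*Few intervals are split.* Suppose $M$ intervals of length $\omega=2^{-j}\tau$ are split at level $j$. By (8), $\sigma$ decreases by at least $1128\varepsilon/\omega$ across each of them. A nonempty gap between consecutive split intervals has length at least $\omega$. By (7) and (8), $\sigma$ increases by at most $1121\varepsilon/\omega$ across it. Summing gives $7M\varepsilon/\omega\le2$. Therefore
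$$M\le\min(\omega/\varepsilon,\ \tau/\omega)\le\sqrt{\tau/\varepsilon}.$$
The next level has $M$ forecasts and $2M\le K$ tests, so by induction the tasks always fit. At level $J$ we have $\omega<\varepsilon$, so $M=0$.

*Retired intervals are safe.* If $[a,b]$ is retired, then $\Delta(a,b)\le1171\varepsilon$, and (7) gives $\mathcal E(\theta_a,b)\le2291\varepsilon$. For any $y$, (2) shows that $\rho_{\theta_a,y}$ is within $\tau^\beta=\varepsilon$ of its chord on $[a,b]$. Both endpoint values are at most $2291\varepsilon$. Maximizing over $y$ gives $\mathcal E(\theta_a,t)\le2292\varepsilon$ on $[a,b]$.

Adding the contribution of $\Omega^c$, the expected excess risk is at most $2293\varepsilon$ at every step after the first window. $\square$

### A.3 Lower bounds: common ingredients and the case $\beta\le2$

Fix a smooth function $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[0,1]$ and vanishes outside $[-1,2]$. Call the multiples of $h$ *grid times*. In our constructions the datum $Z$ contains the time and all the randomness of the oracle.

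**Rescaling.** Suppose $\Theta$ has diameter at most $D$, and the bounds on $G$ and $g$ in the assumptions hold with $D'$ in place of $1$. Dividing $\theta$ by $D$, $G$ by $D'$ and $\mathcal R$ by $DD'$ gives an admissible problem.

**Repetition.** Each construction is a random problem whose risk and oracle vanish outside a bounded time interval. We place independent copies on disjoint intervals, with a period that is a multiple of $h$. Observations made before a copy begins are independent of it, so they count as internal randomness of the algorithm. Since excess risks are bounded, the reverse Fatou lemma turns a lower bound on the expected error in each copy into a lower bound on the ATE, or AVG, for one fixed sequence of copies.

**Selector.** A point of the domain will carry a probability vector $(\alpha_1,\dots,\alpha_K)$ over $K$ *branches*. Two of its coordinates are $p_1=\sum_q\alpha_q\,q/K$ and $p_2=\sum_q\alpha_q(q/K)^2$. For $0<\ell\le1$, define the linear function
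$$S_t=\ell p_2-2tp_1=\frac1\ell\sum_q\alpha_q\Big(\frac{q\ell}K-t\Big)^2-\frac{t^2}\ell.$$
Let $U_q=[(q-\frac14)\ell/K,\ q\ell/K]$. For $t\in U_q$, the function $S_t$ is minimized when $\alpha_q=1$, and
$$S_t-\min S_t\ge\frac{\ell}{2K^2}(1-\alpha_q). \tag{9}$$
In all our parameter choices $\ell/(Kh)\to\infty$, so each $U_q$ contains at least $\ell/(8Kh)\ge1$ grid times.

For the first construction, let $\theta=(p_1,p_2,y)$, where $y=(y_{q,\pm})$ is a probability vector and $\alpha_q=y_{q,+}+y_{q,-}$. Draw independent uniform signs $\sigma_1,\dots,\sigma_K$, and set
$$\mathcal R(\theta,t)=\chi(t)S_t+\varepsilon\chi(t/\ell)\sum_qy_{q,-\sigma_q}^2,\qquad 0<\varepsilon\le\ell^\beta/2.$$
The oracle draws an index $(q,\varsigma)$ from $y$. It then draws a sign $Y$ with mean $\varepsilon\chi(t/\ell)\mathbf 1\{\varsigma\ne\sigma_q\}$, and returns $\chi(t)\nabla S_t+2Ye_{q,\varsigma}$. This is bounded and unbiased.

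The $i$th derivative of $\varepsilon\chi(t/\ell)$ is $O(\ell^{\beta-i})$. So the problem is admissible after rescaling by a constant. When $K=1$ the selector is constant on $\Theta$, and we omit it.

**Lemma A.4.** Suppose $16\varepsilon^2\ell\le Kh$, and either $K=1$ or $\varepsilon\le\ell/(2K^2)$. For any algorithm and any grid times $t_q\in U_q$, the expected excess risk at $t_q$, averaged over $q$ and $\sigma$, is at least $\varepsilon/32$.

*Proof.* Let $V_q$ count the steps in $[-\ell,2\ell]$ at which the oracle draws branch $q$. Then $\sum_qV_q\le4\ell/h$. By the chain rule, the Kullback–Leibler divergence between the laws of the transcript under $\sigma$ and under $\sigma$ with its $q$th sign flipped is at most $2\varepsilon^2\,\mathbb E_\sigma V_q$.

By the inequalities of Pinsker and Jensen, the total variation distance between these laws, averaged over $q$ and $\sigma$, is at most $\{4\varepsilon^2\ell/(Kh)\}^{1/2}\le1/2$. Let $\pi_q$ be the coordinate $y_{q,\sigma_q}$ of the estimate at time $t_q$. It follows that $K^{-1}\sum_q\mathbb E\pi_q\le3/4$.

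By (9), the excess risk at $t_q$ is at least
$$\varepsilon(1-\alpha_q)+\varepsilon y_{q,-\sigma_q}^2\ge\tfrac\varepsilon2(1-\pi_q)^2.$$
Jensen's inequality finishes the proof. $\square$

For $\beta\le2$, take $\ell=h^{r(\beta)/\beta}$, $K=\lceil\ell^{(1-\beta)/2}\rceil$ and $\varepsilon=\ell^\beta/8$. Then $Kh\ge\ell^{2\beta+1}$. Also $K=1$ if $\beta\le1$, and $K^2\le4\ell^{1-\beta}$ otherwise. Lemma A.4 applies and gives $\mathrm{ATE}^\star_\beta(h)\ge ch^{r(\beta)}$.

### A.4 The lower bound for $\beta>2$

**Step 1: a random quadratic form.** Let $A=5\cdot10^6$. Let $\lambda=(\lambda_1,\dots,\lambda_4)$ be uniform on the box
$$[0,400]\times[0,2000]\times[0,1000]\times[0,A],$$
and put $\kappa=\sqrt{\lambda_1}$. For a bit $\gamma\in\{0,1\}$ and $u\in\mathbb R$, let $Q(u)$ be the symmetric $2\times2$ matrix of the form
$$(y,z)\mapsto\gamma y^2+\{z-(\lambda_2+\kappa u)y\}^2+u^2\{2\lambda_3yz+\lambda_4y^2+A(y^2+z^2)\}.$$
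It is positive semidefinite for every $u$, and it is a quadratic polynomial in $u$. The matrix $Q(0)$ is singular exactly when $\gamma=0$. The next lemma shows that the value and slope of $Q$ at any one $u_0\in[-2,-1]$ reveal little about $\gamma$.

**Lemma A.5.** Fix $u_0\in[-2,-1]$. There is a random vector $X\in\mathbb R^4$ that determines $Q(u_0)$ and $Q'(u_0)$. For either value of $\gamma$, its law is within $0.04$ in total variation of the uniform law on the box.

*Proof.* Define
$$X=\Big(\lambda_1-\frac{4\gamma}{u_0^2},\ \ \lambda_2+\frac{\kappa u_0}2,\ \ \lambda_3-\frac\kappa{2u_0},\ \ \lambda_4+\lambda_1+\frac{\lambda_2\kappa}{u_0}\Big).$$
The entry $Q_{zz}=1+Au^2$ is deterministic. The other entries are
$$Q_{yz}=-\lambda_2-\kappa u+\lambda_3u^2,\qquad Q_{yy}=\gamma+\lambda_2^2+2\lambda_2\kappa u+(\lambda_1+\lambda_4+A)u^2.$$
At $u=u_0$, direct calculation gives
$$Q_{yz}'=2u_0X_3,\qquad Q_{yz}-\tfrac{u_0}2Q_{yz}'=-X_2,$$
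$$Q'_{yy}=2u_0(X_4+A),\qquad Q_{yy}-\tfrac{u_0}2Q'_{yy}=X_2^2-\tfrac{u_0^2}4X_1.$$
This proves the first claim.

Given $\gamma$, the vectors $(X_1,\dots,X_{i-1})$ and $(\lambda_1,\dots,\lambda_{i-1})$ determine each other. Conditionally on them, $X_i$ is a shift of the uniform variable $\lambda_i$. The four shifts are at most $4$, $20$, $10$ and $40400$ in absolute value. Each is at most $1/100$ of the corresponding side of the box. Coupling one coordinate at a time proves the second claim. $\square$

**Step 2: the domain.** Set
$$L=1+\big\lceil\tfrac2{11}\log_2\tfrac1h\big\rceil,\qquad\tau_j=2^{-j}\quad(0\le j<L),\qquad\ell=\tau_{L-1},$$
$$K=\lceil\ell^{-1/2}\rceil,\qquad n=\lfloor10^{-3}\ell^{-4}\rfloor,\qquad\Lambda_j=10^5L\tau_j/\ell,\qquad\Lambda=\sum_j\Lambda_j.$$
Then $h^{2/11}/2\le\ell\le h^{2/11}$ and $Khn\ge\ell/2000$. Let $b$ be the least integer with
$$\frac{3\Lambda}h\Big(\frac34\Big)^{b/2}\le\frac18, \tag{10}$$
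so that $b=O(L)$. Choose a grid time $t_q\in U_q$ for each $q$.

We build a directed acyclic network with $K$ branches. Each branch has $\Lambda$ consecutive *layers*. The first $\Lambda_0$ layers belong to *stage* $0$, the next $\Lambda_1$ to stage $1$, and so on.

A layer has $2^b$ entry vertices, each the root of a complete binary tree of depth $b$. The leaves of each tree are identified one-to-one with the entry vertices of the next layer, or with $2^b$ sinks if the layer is the last. A common source is joined to one entry vertex in the first layer of each branch.

Below, $e$ ranges over the edges of the trees. Put $\omega_e=(b\Lambda_j)^{-1/2}$ for an edge in stage $j$. Then $\sum\omega_e^2=L$ along every path from the source to a sink.

The polytope $\Theta$ consists of the points
$$\theta=\big(p_1,p_2,(\theta_e)_e\big),\qquad\theta_e=\omega_e(y_e,z_e),$$
where $y$ is a unit flow from the source to the sinks, $|z_e|\le Ay_e$, and $\alpha_q$ is the flow into branch $q$. Its dimension is $O(K\Lambda4^b)$, which is polynomial in $1/h$. Since $\sum_e\omega_e^2y_e=L$ and $y_e\le1$, every point has norm $O(\sqrt L)$.

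**Step 3: the risk and the oracle.** At every non-leaf vertex of every tree, choose one of the two outgoing edges uniformly. Give it $\gamma=0$ and give the other $\gamma=1$. Give every edge its own $\lambda$. All these choices are independent, and they define matrices $Q_e(u)$.

The *exit* of a tree is the leaf reached by following edges with $\gamma=0$. Following such edges through all the layers of branch $q$ gives its *true path*. For an edge in branch $q$ and stage $j$, put $H_e(t)=\tau_j^2\,Q_e((t-t_q)/\tau_j)$. Define
$$\mathcal R(\theta,t)=\chi(t)\Big\{S_t+\sum_e\theta_e^\top H_e(t)\theta_e\Big\}.$$
This is a convex quadratic in $\theta$.

Because $Q_e$ has degree two and $\tau_j\le1$, the matrix $H_e$ is a quadratic polynomial in $t-t_q$ whose coefficients are bounded by an absolute constant. Hence the time derivative of $\nabla\mathcal R$ of any fixed order has norm $O(\sqrt L)$. Let $M$ be an absolute constant that bounds the entries of the leading coefficient $H_e^{(2)}$ and of $H_e(t)$ for $t\in[-1,2]$.

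At a time $t\in[-1,2]$, the oracle draws a path from the queried flow, leaving each vertex along an edge chosen in proportion to its flow. Edge $e$ lies on this path with probability $y_e$. For each $e$ on the path, the oracle draws a fresh symmetric matrix $\hat H_e$ with mean $H_e(t)$. Its three entries are independent and take the values $\pm3M$. The oracle returns
$$\chi(t)\Big\{\nabla S_t+\big(2\,\mathbf 1\{e\in\text{path}\}\,\hat H_e\theta_e/y_e\big)_e\Big\}.$$
This is unbiased. It has norm $O(\sqrt L)$, since $\|\theta_e/y_e\|=O(\omega_e)$. Rescaling therefore costs a factor $CL$ in the excess risk. We may assume that the algorithm also sees the path and the matrices $\hat H_e$ on it.

**Step 4: a short burst of observations does not reveal an exit.**

**Lemma A.6.** Fix a tree in branch $q$ and stage $j$, and fix $u_0\in[-2,-1]$. Consider a procedure whose internal randomness is independent of the tree's parameters. It observes each $\hat H_e$ in the tree at most $n$ times, at adaptively chosen times $t\in[-1,2]$ within $\ell$ of $t^\circ=t_q+u_0\tau_j$. It then names a leaf. That leaf is the exit with probability at most $(3/4)^{b/2}$.

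*Proof.* Attach a *summary* to each edge. It consists of the vector $X$ of Lemma A.5 and, for each of the three matrix entries, $n$ conditionally independent signs whose mean is that entry of $\ell^2H_e^{(2)}/M$.

The observations can be simulated exactly from the summaries. Write
$$H_e(t)=F_e(t)+(t-t^\circ)^2H_e^{(2)},$$
where the tangent line $F_e$ is determined by $X$. At the permitted times, the entries of $F_e$ are at most $2M$ in absolute value. To simulate an entry of $\hat H_e$, take an unused sign $W$ for that entry. Draw a value in $\{\pm3M\}$ whose mean is the entry of $F_e(t)$ plus $MW(t-t^\circ)^2/\ell^2$. Given the parameters and the past, this two-valued variable has the correct mean, and hence the correct law. It therefore suffices to bound the success probability of a guess based on all the summaries.

By Pinsker's inequality, the $3n$ signs of an edge are within $(3n\ell^4/2)^{1/2}\le0.04$ of fair signs in total variation, whatever the parameters. With Lemma A.5, the law of a summary given $\gamma$ is within $0.08$ of a fixed law. So the two possible choices at a vertex give laws for its pair of summaries that are within $0.32$ of each other.

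Let $\varpi$ be the posterior probability that the left edge at a vertex has $\gamma=0$. Then
$$\mathbb E\{\varpi^2+(1-\varpi)^2\}\le\mathbb E\max(\varpi,1-\varpi)\le\frac{1+0.32}2\le\frac34.$$
The choices and summaries at different vertices are independent and identically distributed. The posterior probability $\Pr(v\mid\cdot)$ that a leaf $v$ is the exit is thus a product of $b$ independent factors, and
$$\mathbb E\sum_v\Pr(v\mid\cdot)^2=\big[\mathbb E\{\varpi^2+(1-\varpi)^2\}\big]^b\le(3/4)^b.$$
The best guess succeeds with probability $\mathbb E\max_v\Pr(v\mid\cdot)$, which is at most the square root of this quantity. $\square$

**Step 5: the algorithm does not find the true path in time.** Let $\pi_q$ be the probability that a path drawn from the flow of the estimate at time $t_q$ is the true path of branch $q$.

**Lemma A.7.** Every algorithm satisfies $K^{-1}\sum_q\mathbb E\pi_q\le1/4$.

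*Proof.* For branch $q$, define *period* $j$ by $t-t_q\in[-2\tau_j,-\tau_j)$ when $j<L-1$, and by $t-t_q\in[-2\ell,0)$ when $j=L-1$. These periods cover $[-1,t_q)$. Cut period $j$ into *slots* of length $\ell$. There are at most $2\tau_j/\ell$ of them. Each lies within distance $\ell$ of $t_q+u_0\tau_j$ for some $u_0\in[-2,-1]$.

A *visit* to branch $q$ is a step at which the oracle's path enters that branch. Call the branch *overloaded* if, for some $j$, it receives more than $32L\tau_j/(Kh)$ visits in its period $j$. The $j$th periods of all branches lie in $[-2\tau_j,\ell]$, which contains at most $4\tau_j/h$ steps. So at most $K/8$ branches are overloaded in any run.

Fix $q$. We generate the parameters of this branch as follows.

- Draw independent *background* trees for all positions.
- Draw further independent trees $\mathcal T_1,\dots,\mathcal T_\Lambda$.
- Let $v_1$ be the vertex joined to the source, and let $v_{i+1}$ be the exit of $\mathcal T_i$.
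- In layer $i$, replace the background tree rooted at $v_i$ by $\mathcal T_i$.

This gives the correct joint law, because $v_i$ is determined by earlier layers. The true path ends at the sink $v_{\Lambda+1}$.

Define an *auxiliary run* of the algorithm, with a counter $I$. At the start of period $j$, set $I$ to the index of the first layer of stage $j$. Within the period, increase $I$ by one when a new slot starts, and also whenever $n$ visits have occurred since its last change. The auxiliary oracle uses $\mathcal T_i$ at $v_i$ only for $i\le I$. In later layers it uses the background trees everywhere.

Stop the auxiliary run if the branch becomes overloaded. Until then, the number of values taken by $I$ in period $j$ is at most
$$\frac{2\tau_j}\ell+\frac{32L\tau_j}{Khn}\le\Lambda_j.$$
Thus layer $I$ belongs to stage $j$ throughout period $j$. If the run reaches $t_q$, draw one extra path from the estimate at that time.

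Let $\mathcal B$ be the event that, for some $i\le\Lambda$, a path in the auxiliary run passes through $v_{i+1}$ while $I\le i$. Fix $i$ and one of the at most $3/h$ path draws. While $I<i$, the run does not involve $\mathcal T_i$ at all. While $I=i$, it involves $\mathcal T_i$ only through at most $n$ observations of each edge. These all fall in one slot of the period matching the stage of layer $i$.

Condition on the run until the counter first reaches or passes $i$. This fixes the slot, and $\mathcal T_i$ still has its prior law. The vertex at which the chosen path leaves layer $i$, if it is drawn while $I\le i$, is then a guess of the kind covered by Lemma A.6. A union bound and (10) give $\Pr(\mathcal B)\le1/8$.

Couple the real and auxiliary runs by using the same randomness. Their oracles differ only on paths through some $v_i$ with $i>I$. Outside $\mathcal B$, the runs therefore agree until the auxiliary run stops. If in addition the branch is not overloaded in the real run, the extra path misses $v_{\Lambda+1}$, since $I\le\Lambda$. Hence
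$$\mathbb E\pi_q\le\tfrac18+\Pr(\text{branch }q\text{ is overloaded}).$$
Averaging over $q$ proves the lemma. $\square$

**Step 6: missing the true path is costly.** At time $t_q$, send all the flow along the true path of branch $q$, with $z_e=\lambda_{2,e}y_e$. This minimizes $S_{t_q}$ and makes every quadratic term zero, so it minimizes the risk.

Let $\mathcal W_j$ be the set of the $b\Lambda_j$ edges with $\gamma=1$ that leave this true path in stage $j$. By (9),
$$\mathcal E(\theta,t_q)\ge\frac\ell{2K^2}(1-\alpha_q)^2+\sum_j\frac{\tau_j^2}{b\Lambda_j}\sum_{e\in\mathcal W_j}y_e^2.$$
Any other path enters a different branch or uses an edge in some $\mathcal W_j$. For the estimate $\theta$ at time $t_q$, we thus have
$$1-\pi_q\le(1-\alpha_q)+\sum_j\sum_{e\in\mathcal W_j}y_e.$$
The Cauchy–Schwarz inequality gives
$$(1-\pi_q)^2\le\Big\{\frac{2K^2}\ell+\sum_j\frac{b^2\Lambda_j^2}{\tau_j^2}\Big\}\mathcal E(\theta,t_q)\le\frac{CL^5}{\ell^2}\,\mathcal E(\theta,t_q).$$
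By Lemma A.7 and Jensen's inequality, the expected excess risk at some $t_q$ is at least $c\ell^2/L^5$. Rescaling and repetition yield
$$\mathrm{ATE}^\star_\beta(h)\ge c\,h^{4/11}\log^{-6}(1/h).$$

### A.5 Remaining proofs

*Proof of Theorem 3.4.* The lower bounds are in Appendices A.3 and A.4. For $1<\beta\le2$, the upper bound is Theorem 3.3, since $7r(\beta)<3$. Assumption 3.2 for any $\beta>2$ implies the same assumption for $\beta=2$, which covers that range.

For $\beta\le1$, use windows of $N=\lceil h^{-2\beta/(2\beta+1)}\rceil$ steps. In each window run SGD with $\eta=N^{-1/2}$, and use the average iterate throughout the next window. By (1) and (3), its expected excess risk is at most $N^{-1/2}+(2Nh)^\beta\le Ch^{r(\beta)}$. $\square$

*Proof of Theorem 3.5.* For the upper bound we may assume $\beta\le2$. Put $\tau=h^{1/(2\beta+1)}$ and $\eta=\varepsilon=\tau^\beta$. We claim that $[0,T]$ can be cut into at most $3T/\tau+O(1)$ intervals as $T\to\infty$, on each of which one fixed point has excess risk at most $3\varepsilon$. For $\beta\le1$, intervals of length $\tau$ suffice.

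For $\beta>1$, start from $s_0=0$ and let $\theta^\star_i$ be a minimizer at time $s_i$. Let $s_{i+1}$ be the earlier of $s_i+\tau$ and the first later time at which $\mathcal E(\theta^\star_i,\cdot)$ reaches $3\varepsilon$. Put $\sigma_i=\rho'_{\theta^\star_i,\theta_0}(s_i)\in[-1,1]$. Since $\rho_{\theta^\star_i,\theta^\star_{i+1}}(s_i)\le0$, (2) gives
$$\mathcal E(\theta^\star_i,s_{i+1})\le(s_{i+1}-s_i)(\sigma_i-\sigma_{i+1}+2\tau^{\beta-1}).$$
So $\sigma$ falls by at least $\tau^{\beta-1}$ across an interval shorter than $\tau$, and rises by at most $2\tau^{\beta-1}$ across one of length $\tau$. There are at most $T/\tau$ intervals of the second kind. Hence there are at most $2T/\tau+2\tau^{1-\beta}$ of the first kind, which proves the claim. Applying (3) on each interval gives
$$\mathrm{AVG}\le\frac{3h}{2\eta\tau}+\frac\eta2+3\varepsilon=5\varepsilon.$$

For the lower bound, apply Lemma A.4 with these parameters:

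- For $\beta\le2$, take $K=1$, $\ell=h^{1/(2\beta+1)}$ and $\varepsilon=\ell^\beta/8$.
- For $\beta>2$, take $\ell=1$, $K=\lceil h^{-1/5}\rceil$ and $\varepsilon=h^{2/5}/8$.

In both cases the problem vanishes outside $[-\ell,2\ell]$, so it can be repeated with period at most $5\ell$. The sets $U_q$ then contain a constant fraction of all steps. Lemma A.4 holds for every choice of grid times in them, so $\mathrm{AVG}\ge c\varepsilon$. $\square$

*Proof of Proposition 3.6.* Let $N=\lceil h^{-2\beta/(2\beta+1)}\rceil$. At a step $k\ge(m+1)N$, run $N$ iterations of projected descent from $\theta_0$, with $\eta=N^{-1/2}$ and directions
$$d_n=\sum_{j=0}^mc_{n,j}\,G(y_n,Z_{k-n-jN}),\qquad c_{n,j}=\prod_{0\le i\le m,\ i\ne j}\frac{n+iN}{(i-j)N}.$$
These are the Lagrange weights for extrapolation to step $k$, and $|c_{n,j}|\le(m+1)^m$. Different iterations use disjoint samples. By Taylor's theorem, the conditional mean of $d_n$ is within $C(Nh)^\beta$ of $g(y_n,kh)$. By (3), the average iterate has expected excess risk at most $C\{N^{-1/2}+(Nh)^\beta\}\le Ch^{\beta/(2\beta+1)}$. $\square$

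*Proof of Proposition 2.2.* Let $\Theta=[0,1]$. If $\eta\ge h^{1/3}$, take $\mathcal R=\theta/2$ and let $G$ be a sign with mean $1/2$. With probability $1/4$ the next iterate is at least $\min(\eta,1)$. Hence $\mathrm{ATE}\ge h^{1/3}/8$.

If $\eta<h^{1/3}$, take $\mathcal R=-\frac12\theta\sin t$ with exact gradients, and put $\ell=h^{1/3}/2$. Near any multiple of $2\pi$, choose two grid times with offsets in $[-\ell,-\ell/2]$ and $[\ell/2,\ell]$. Let $\theta_-$ and $\theta_+$ be the iterates at those times. Then $|\theta_+-\theta_-|\le\eta\ell^2/h\le1/4$. The two excess risks sum to at least $\frac\ell8(\theta_-+1-\theta_+)\ge3\ell/32$, so $\mathrm{ATE}\ge ch^{1/3}$. $\square$
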